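# A short convergence proof for the proximal memory gradient algorithm with nonsingular majorants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chouzenoux, Pesquet and Repetti stated that, under six assumptions including a Łojasiewicz inequality, their proximal Majorize-Minimize (MM) memory gradient algorithm converges with finite length to a critical point. We give a short, self-contained proof that sorts the iterations by the decrease they achieve. It covers the exact and inexact algorithms. One of the six assumptions offers a choice between a kernel condition and a bounded domain. Under the kernel condition we prove the theorem as stated. Under the bounded domain condition alone we show that it is false, and we prove it when the Hessians of the majorants are invertible.

## Outline

1. Context
2. Existence of minimizers and quadratic majorant
3. Algorithm and assumptions
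4. Convergence results
5. An example with a singular majorant
6. Conclusion

## 1. Context

### Penalized optimization problem

An image observed through a matrix $H\in\mathbb R^{P\times N}$ can be estimated from noisy data $y\in\mathbb R^P$ by minimizing

$$G=F+\Psi_0,\qquad F(x)=\Phi(Hx-y)+\sum_{s=1}^S\psi_s(\|V_sx-c_s\|)+\|V_0x\|^2 .$$

The potentials $\psi_s$ are smooth and may be nonconvex, while $\Psi_0$ is convex and may be nonsmooth. This is the model of [Chouzenoux12]. Its smoothing parameter $\delta$ is fixed throughout, so we omit it. Our subject is the main result of that talk, its Theorem 2, which the slides state without proof.

### Earlier proofs

The smooth case is proved in [Chouzenoux13, Theorem 3]. There, the decrease achieved by an iteration controls the gradient at its starting point. With $\Psi_0$ present, it controls a subgradient only after a proximal step has been taken.

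The shortest treatment of this delay known to us is the scheme of [Attouch13, Bolte14], which is still in use [Tao26]. The versions closest to our setting are [Bonettini17, Theorem 1] and [Bonettini23, Theorem 5]. Write $r_k=G(x_k)-\lim_i G(x_i)$ and $d_k^2=r_k-r_{k+1}$. Once the Łojasiewicz inequality is available along the iterates, the scheme proceeds as follows:

1. Introduce a concave desingularizing function $\varphi$.
2. Set aside the indices at which a denominator would vanish.
3. Use concavity to obtain $d_k^2\le Cd_{k-1}\big(\varphi(r_k)-\varphi(r_{k+1})\big)$.
4. Split this product by the arithmetic-geometric mean inequality, or by cases as in [Bento25, proof of Theorem 3].
5. Sum, and absorb a shifted copy of the series into the left-hand side.

### Approach

We replace these five steps by one inequality and a geometric series (Lemma 3). After a single iteration with $d_k\approx\varepsilon$, the total decrease still to come is $O(\varepsilon^p)$ for some $p>1$. Each later iteration of that size uses up about $\varepsilon^2$ of it. All the $d_k$ of that size therefore add up to $O(\varepsilon+\varepsilon^{p-1})$. In addition, one midpoint comparison gives the descent estimates for both the proximal step and the exact subspace steps (Lemma 2).

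Several ingredients are borrowed. The majorant comes from [Allain06]. The compactness argument and the use of the Łojasiewicz inequality on a whole sublevel set follow [Chouzenoux13]. Pairing descent with a subgradient bound is the method of [Attouch13], and taking that bound at an auxiliary point appears in [Bonettini17, Bonettini23]. Lemma 3 is a discrete relative of an integrability lemma in [Feireisl00], and dyadic grouping is a classical device. Our contributions are the use of this grouping to shorten the proof, and the counterexample of Section 5.

### Notation and standard facts

We write $\|v\|_M^2=v^\top Mv$. For $F$ of class $C^1$ and $\Psi_0$ proper, lower semicontinuous and convex, $\partial G=\nabla F+\partial\Psi_0$. A point $x$ is *critical* if $0\in\partial G(x)$. We use three textbook facts (see, e.g., [Rockafellar98]):

- If $\nabla f$ is $\ell$-Lipschitz, then $f(v+w)\le f(v)+\nabla f(v)^\top w+\frac\ell2\|w\|^2$.
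- The point $\pi=\operatorname{prox}_{\gamma\Psi_0}(\xi)$, which minimizes $\gamma\Psi_0+\frac12\|\cdot-\xi\|^2$, is characterized by $\xi-\pi\in\gamma\,\partial\Psi_0(\pi)$.
- The graph of $\partial\Psi_0$ is closed.

## 2. Existence of minimizers and quadratic majorant

Assumptions ①–⑥ below are those of [Chouzenoux12], with the same numbers.

**Assumption ①.** $\Phi$ is continuous and coercive. Each $\psi_s$ is continuous and nonnegative. $\Psi_0$ is proper, lower semicontinuous and bounded below. At least one of the following holds:

- **(a)** $\operatorname{Ker}H\cap\operatorname{Ker}V_0=\{0\}$;
- **(b)** $\operatorname{dom}\Psi_0$ is bounded.

**Proposition 1.** *Under ①, the sublevel sets of $G$ are compact. In particular, $G$ attains its minimum.*

*Proof.* They are closed by lower semicontinuity, and clearly bounded in case (b). Every term of $G$ is bounded below, so on a sublevel set every term is also bounded above. Thus $Hx$ and $V_0x$ are bounded there, which bounds $x$ in case (a). ∎

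**Assumption ②.** $\Phi$ has an $L_\Phi$-Lipschitz gradient. Each $\psi_s$ is differentiable, and $g_s=\psi_s(\sqrt{\cdot})$ is concave on $[0,+\infty)$. The weight $\omega_s(t)=\dot\psi_s(t)/t$ is nonnegative and bounded for $t>0$, and has a finite limit $\omega_s(0)$ at $0$.

Fix $\mu\ge L_\Phi$. A coercive function is not affine, so $\mu>0$. Define

$$A(z)=\mu H^\top H+\sum_{s=1}^S\omega_s(\|V_sz-c_s\|)V_s^\top V_s+2V_0^\top V_0\succeq0,$$

$$Q(x,z)=F(z)+\nabla F(z)^\top(x-z)+\tfrac12\|x-z\|_{A(z)}^2 .$$

**Lemma 1.** *Under ②, $A$ is continuous and $F(x)\le Q(x,z)$ for all $x,z$.*

*Proof.* We have $g_s'(t^2)=\omega_s(t)/2$ for $t\ge0$, where the case $t=0$ follows from the mean value theorem. The derivative of a differentiable concave function is continuous, so $\omega_s$ and $A$ are continuous. Since $g_s$ lies below its tangent at $\|v\|^2$,

$$\psi_s(\|v+w\|)\le\psi_s(\|v\|)+\omega_s(\|v\|)\big(v^\top w+\tfrac12\|w\|^2\big).$$

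Take $v=V_sz-c_s$ and $w=V_s(x-z)$, and sum over $s$. Then add the Lipschitz gradient bound for $\Phi$ and the exact expansion of $\|V_0x\|^2$ about $z$. ∎

## 3. Algorithm and assumptions

### Proximal MM memory gradient algorithm

Fix $x_0\in\mathbb R^N$ and an integer $J\ge1$. Iteration $k\ge0$ has four steps.

1. Set $\bar x_k=\operatorname{prox}_{\gamma_k\Psi_0}\big(x_k-\gamma_k\nabla F(x_k)\big)$ and $\bar x_k^0=\bar x_k$.
2. Set $\mathcal S_k=\bar x_k+\operatorname{span}\{\bar x_k-x_k,\ x_k-x_{k-1}\}$, omitting the second vector when $k=0$.
3. For $j=0,\dots,J-1$, choose
$$\bar x_k^{j+1}\in\operatorname*{Argmin}_{x\in\mathcal S_k}\ \big(Q(x,\bar x_k^j)+\Psi_0(x)\big).\tag{E}$$
4. Set $x_{k+1}=\bar x_k^J$.

### Inexact version

Rule (E) is replaced by the choice of any $\bar x_k^{j+1}\in\mathcal S_k$ such that

$$Q(\bar x_k^{j+1},\bar x_k^j)+\Psi_0(\bar x_k^{j+1})\le G(\bar x_k^j)-\frac\alpha2\|\bar x_k^{j+1}-z_k^j\|^2_{A(\bar x_k^j)}.\tag{I}$$

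The test printed in [Chouzenoux12], written there in subspace coordinates, is (I) with $z_k^j=\bar x_k$. We also allow $z_k^j=\bar x_k^j$, which measures the last increment. Under (E) we put $z_k^j=\bar x_k^j$. Our results hold for every sequence obeying these rules.

### Remaining assumptions

**③** $\nabla F$ is $L$-Lipschitz.

**④** $\Psi_0$ is convex, and its restriction to its domain is continuous.

**⑤** $0<\alpha\le1$ and $0<\underline\gamma\le\gamma_k\le\overline\gamma<1/\nu$ for all $k$, where $A(z)\preceq\nu I$ for all $z$.

**⑥** (Łojasiewicz inequality.) Given a point $\tilde x$ and a bounded neighborhood $E$ of it, there are $\kappa,\zeta>0$ and $\theta\in[0,1)$ such that
$$\|h\|\ge\kappa|G(x)-G(\tilde x)|^\theta$$
whenever $x\in E$, $h\in\partial G(x)$ and $|G(x)-G(\tilde x)|<\zeta$.

## 4. Convergence results

**Lemma 2.** *Under ①–⑤, for all $k\ge0$ and $0\le j<J$,*

$$G(\bar x_k)+\frac1{4\gamma_k}\|\bar x_k-x_k\|^2\le G(x_k),\tag{1}$$

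$$G(\bar x_k^{j+1})+\frac\alpha4\|\bar x_k^{j+1}-z_k^j\|^2_{A(\bar x_k^j)}\le G(\bar x_k^j).\tag{2}$$

*Proof.* Let $M\succeq A(z)$, and let $z^+$ minimize

$$m(x)=F(z)+\nabla F(z)^\top(x-z)+\tfrac12\|x-z\|_M^2+\Psi_0(x)$$

over an affine space containing $z$. By convexity of $\Psi_0$,

$$m(z^+)\le m\Big(\frac{z+z^+}2\Big)\le\frac{m(z)+m(z^+)}2-\frac18\|z^+-z\|_M^2 .$$

We have $m(z)=G(z)$, and $m\ge G$ by Lemma 1. Hence $G(z^+)+\frac14\|z^+-z\|_M^2\le G(z)$, an inequality that is trivial if $G(z)=+\infty$.

The proximal step is the case $z=x_k$, $M=\gamma_k^{-1}I$, which gives (1). Rule (E) is the case $z=\bar x_k^j$, $M=A(z)$, which gives (2). Under rule (I), inequality (2) is immediate from Lemma 1. ∎

**Lemma 3.** *Let $C>0$ and $p>1$. If a sequence $(d_k)$ in $[0,1]$ satisfies $\sum_{i>k}d_i^2\le Cd_k^p$ for every $k$, then $\sum_kd_k<+\infty$.*

*Proof.* Let $I_\varepsilon=\{k:\varepsilon/2<d_k\le\varepsilon\}$. If this set is nonempty and $m$ is its least element, then

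$$\sum_{k\in I_\varepsilon}d_k\ \le\ d_m+\frac2\varepsilon\sum_{i>m}d_i^2\ \le\ \varepsilon+2C\varepsilon^{p-1}.\tag{3}$$

Sum over $\varepsilon=1,\frac12,\frac14,\dots$ ∎

**Theorem.** *Assume ①–⑥. Let $(x_k)$ and $(\bar x_k)$ be generated by the exact or the inexact algorithm, and let $K=\{x:G(x)\le G(x_1)\}$.*

**(i)** *The sequence $(x_k)$ is bounded, its cluster points are critical, and $\sum_k\|\bar x_k-x_k\|<+\infty$.*

**(ii)** *Suppose that ①(a) holds or, more generally, that $A(x)$ is invertible for every $x\in K$. Then $(x_k)$ and $(\bar x_k)$ converge to the same critical point of $G$, and*

$$\sum_{k=0}^{+\infty}\|x_{k+1}-x_k\|<+\infty,\qquad\sum_{k=0}^{+\infty}\|\bar x_{k+1}-\bar x_k\|<+\infty .$$

*Proof.* (i) By Lemma 2, no step increases $G$. Since $\bar x_0\in\operatorname{dom}\Psi_0$, the value $G(x_1)$ is finite. All points generated from $x_1$ onwards thus lie in $K$, which is compact by Proposition 1.

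Let $\tilde x$ be any cluster point of $(x_k)$. As $G$ is continuous on $K$, both $G(x_k)$ and $G(\bar x_k)$ decrease to $G(\tilde x)$. For $k\ge1$, put

$$d_k=\sqrt{G(x_k)-G(x_{k+1})},$$

so that $d_k\to0$. The characterization of the proximity operator gives

$$h_k:=\gamma_k^{-1}(x_k-\bar x_k)+\nabla F(\bar x_k)-\nabla F(x_k)\in\partial G(\bar x_k).$$

By (1) and ③, with $\beta=2\sqrt{\overline\gamma}\,(L+1/\underline\gamma)$,

$$\|\bar x_k-x_k\|\le2\sqrt{\overline\gamma}\,d_k,\qquad\|h_k\|\le\beta d_k.\tag{4}$$

Along a subsequence, $\bar x_k\to\tilde x$, and the vectors $h_k-\nabla F(\bar x_k)\in\partial\Psi_0(\bar x_k)$ tend to $-\nabla F(\tilde x)$. Hence $\tilde x$ is critical.

Apply ⑥ at $\tilde x$, with $E$ an open ball containing $K$. We may shrink $\zeta$ so that $\zeta\le1$, and then increase $\theta$ so that $0<\theta<1$. For all large $k$ we have $d_k\le1$ and

$$\sum_{i>k}d_i^2=G(x_{k+1})-G(\tilde x)\le G(\bar x_k)-G(\tilde x)\le(\beta d_k/\kappa)^{1/\theta}.$$

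Lemma 3 yields $\sum_kd_k<+\infty$, and (4) completes the proof of (i).

(ii) Under ①(a), $A(x)\succeq\mu H^\top H+2V_0^\top V_0\succ0$ for every $x$. So under either hypothesis $A$ is positive definite on $K$. By continuity and compactness, $A\succeq\eta I$ on $K$ for some $\eta>0$.

For $k\ge1$, inequality (2) now gives $\|\bar x_k^{j+1}-z_k^j\|\le2d_k/\sqrt{\alpha\eta}$. Since $z_k^j\in\{\bar x_k,\bar x_k^j\}$, each inner step increases the distance to $\bar x_k$ by at most this amount. Therefore

$$\|x_{k+1}-\bar x_k\|\le\frac{2J}{\sqrt{\alpha\eta}}\,d_k.\tag{5}$$

By (4) and (5), the polygonal path $x_0,\bar x_0,x_1,\bar x_1,\dots$ has finite length. Both sequences thus have finite length and a common limit, which is critical by (i). ∎

**Remark 1 (the bounded domain case).** Invertibility is used only to obtain (5).

- A bound of the form (5) also follows from the inequality $G(\bar x_k^j)-G(\bar x_k^{j+1})\ge\frac{\alpha\eta}2\|\bar x_k^{j+1}-\bar x_k^j\|^2$ asserted in [Chouzenoux12, Lemma 3]. Our proof therefore gives the conclusion of (ii) for every run on which that assertion is true.
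- The two smooth potentials in the experiments of [Chouzenoux12] have positive weights $\omega_s$. For such potentials, $A(x)$ is invertible as soon as the kernels of $H,V_0,\dots,V_S$ have trivial intersection.
- In general, one can use the standard remedy of adding a small quadratic to the majorant (see [Lange21]). Replace $A$ by $A+\tau I$, with $0<\tau<1/\overline\gamma-\nu$. The proofs above apply unchanged, so the modified algorithm satisfies the conclusion of (ii) under ①–⑥ alone.

**Remark 2 (the power law is not essential).** Replace the inequality in ⑥ by its Kurdyka form $\varphi'(G(x)-G(\tilde x))\|h\|\ge1$, required for $x\in K$ with $0<G(x)-G(\tilde x)<\zeta$. Here $\varphi'$ is positive, nonincreasing and integrable on $(0,\zeta)$. Discard finitely many indices as before. For $\varepsilon=2^{-n}$ in (3), we then have $\beta\varphi'(t)\ge2^n$ whenever $0<t<\sum_{i>m}d_i^2$. So the terms $\frac2\varepsilon\sum_{i>m}d_i^2$ add up to at most

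$$\sum_{n\ge0}2^{n+1}\operatorname{meas}\{t\in(0,\zeta):\beta\varphi'(t)\ge2^n\}\le4\beta\int_0^\zeta\varphi'(t)\,dt,$$

and the theorem still holds.

## 5. An example with a singular majorant

Theorem 2 of [Chouzenoux12] claims the conclusion of (ii) under ①(b) as well, with no condition on $A$. The following example shows that some condition is needed.

**Proposition 2.** *There is a convex problem satisfying ①(b) and ②–⑥, and a point $x_0\in\operatorname{dom}\Psi_0$, for which every subproblem (E) has a unique solution and $(x_k)$ does not converge.*

*Proof.* Write $x=(\xi_1,\xi_2,\xi_3)$. Take $y=0$, $\psi_s=0$, $V_0=0$, $\mu=1$ and

$$Hx=(\sqrt{21}\,\xi_1,\sqrt{28}\,\xi_2),\qquad\Phi(v)=\tfrac1{14}(3v_1^2+4v_2^2).$$

Then $L_\Phi=4/7$, $F(x)=\frac12(9\xi_1^2+16\xi_2^2)$ and $A=\operatorname{Diag}(21,28,0)$. Let $\iota_B$ be the indicator function of $B=[0,8]\times[0,9]\times[-1,1]$, and set

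$$\Psi_0(x)=\iota_B(x)+72\max\{0,\ 3\xi_1+4\xi_2+2\xi_3-22\}.$$

Choose $J=1$, $\alpha=1$, $\nu=28$ and $\gamma_k=1/72$.

*The assumptions.* Conditions ①(b) and ②–⑤ are clear. The function $G$ is convex and vanishes at $(0,0,\xi_3)$ for $|\xi_3|\le1$. Hence, for $h\in\partial G(x)$,

$$G(x)\le h^\top(\xi_1,\xi_2,0)\le\|h\|\sqrt{G(x)},$$

so $\|h\|\ge\sqrt{G(x)}$. This gives ⑥ with $\kappa=1$ and $\theta=1/2$. Indeed, any $\zeta$ works if $G(\tilde x)=0$, and $\zeta=G(\tilde x)/2$ works if $0<G(\tilde x)<+\infty$. The condition is void if $\tilde x\notin B$.

We show that, starting from $x_0=(8,9,1)$,

$$x_k=\big(8\cdot2^{-k},\ 9\cdot3^{-k},\ (-1)^k\big).\tag{6}$$

*The first iteration.* The gradient step leads to $(7,7,1)$. Since

$$(7,7,1)-(4,3,-1)=(3,4,2)\in\tfrac1{72}\,\partial\Psi_0(4,3,-1),$$

we have $\bar x_0=(4,3,-1)$. The line $\mathcal S_0$ consists of the points $\bar x_0+t(4,6,2)$. Those with $t<0$ lie outside $B$. For $t\ge0$, the function $Q(\cdot,\bar x_0)$ increases strictly with $t$, and $\Psi_0\ge0=\Psi_0(\bar x_0)$. So $x_1=\bar x_0$ is the only solution of (E).

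*The later iterations.* Suppose that (6) holds up to $k\ge1$, and write $x_k=(a,b,\sigma)$. The gradient step leads to $(7a/8,7b/9,\sigma)$. There $\Psi_0$ takes its minimum value $0$, so this point is $\bar x_k$. The two search directions are

$$e_1=(-a/8,-2b/9,0),\qquad e_2=(-a,-2b,2\sigma).$$

Thus $\mathcal S_k$ contains $x^+=\bar x_k+11e_1-e_2=(a/2,b/3,-\sigma)$. We have $\Psi_0(x^+)=0$ and

$$\nabla F(\bar x_k)+A(x^+-\bar x_k)=\Big(\frac{63a}8-\frac{63a}8,\ \frac{112b}9-\frac{112b}9,\ 0\Big)=0 .$$

So $x^+$ minimizes both $Q(\cdot,\bar x_k)$ and $\Psi_0$ over $\mathbb R^3$, and it solves (E).

Any other solution also minimizes $Q(\cdot,\bar x_k)$, so it has the same first two coordinates as $x^+$. The first two coordinates of $e_1$ and $e_2$ form a matrix of determinant $ab/36\ne0$, so that solution equals $x^+$. This proves (6), whose last coordinate oscillates. ∎

## 6. Conclusion

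- Under ①–⑥ with the kernel condition, the theorem of [Chouzenoux12] holds as stated, for both the exact and the inexact algorithm.
- The passage from the Łojasiewicz inequality to summability reduces to inequality (3). It needs no desingularizing function and no recursion between consecutive steps.
- With a bounded domain alone, cluster points are critical but the iterates may oscillate. Invertibility of $A$ on the sublevel set $K$ restores convergence and finite length.
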